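# Information about the Best Arm Is Nearly Additive in Stochastic Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian multi-armed bandits in which playing an action also reveals the rewards of its neighbors in a graph. The Information Directed Sampling (IDS) policies of Liu, Buccapatnam, and Shroff value a set of observations by adding up the information that each one carries about the optimal action. This sum is a lower bound on the true information gain, and we ask how much it can miss. For independent actions whose rewards have a monotone likelihood ratio, such as Bernoulli or Gaussian rewards, we prove that the true gain is at most a universal constant times the sum. The constant does not depend on the number of actions, the priors or the graph. Hence their policy IDS-N attains the smallest possible information ratio up to a constant factor, at every posterior. Monotonicity cannot be dropped: using nontransitive dice, we construct four independent actions on which IDS has bounded regret while IDS-N has regret $\Omega(\sqrt T)$.

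## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly selects one of $K$ actions and learns about their unknown reward distributions from the outcomes. Under graph feedback (Mannor and Shamir 2011; Caron et al. 2012), one selection yields several outcomes. For example, a sensor may forward its neighbors' readings along with its own.

IDS (Russo and Van Roy 2014) weighs the expected regret of a decision against the information it provides about the optimal action. With $d$ binary observations, the definition of this information involves $2^d$ joint outcomes. Liu, Buccapatnam, and Shroff (2018) therefore replace it by the sum of $d$ individual mutual informations. Their Proposition 1 shows that the sum never overstates the gain.

The sum could, however, understate the gain badly. Two independent fair bits determine their parity, although neither says anything about it alone. Finding the best action is a matter of comparisons, so observations are complementary here too. This leads to our question: *can a set of observations say much more about the best action than its members say separately?* Our contributions are as follows.

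- We show that it cannot when the actions are independent and higher observations indicate higher means. The joint information is then within a universal constant of the sum (Theorem 1).
- We deduce that the information ratio of IDS-N is within a constant factor of the best ratio of any sampling distribution (Theorem 2). Earlier analyses compare IDS-N only with Thompson Sampling. We also characterize the best ratio under Erdős–Rényi feedback, up to constants, at every posterior.
- We show that both theorems fail for general reward distributions, where the replacement can raise the regret from $O(1)$ to $\Omega(\sqrt T)$ (Theorem 3).

## 2 Related Work

Tossou, Dimitrakakis, and Dubhashi (2017) and Liu, Buccapatnam, and Shroff (2018) bound the Bayesian regret under graph feedback through the clique cover number. Liu, Zheng, and Shroff (2018) obtain the independence number for undirected graphs. Hao, Lattimore, and Qin (2022) analyze a contextual IDS that uses the exact gain. These analyses need only lower bounds on information. To our knowledge, no upper bound on the exact gain by a multiple of the additive one was known.

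Joint information about a maximizer is also the objective of batch entropy search (Shah and Ghahramani 2015), where it is approximated numerically. Hvarfner, Hutter, and Nardi (2022) take the maximizer together with the maximum value as the learning target, and this pair is the starting point of our proof. Shperberg and Shimony (2017) identify cases in which the expected-utility value of a batch is submodular or supermodular.

The nearest analogue of Theorem 1 that we know concerns Boolean functions. A linear threshold function has at least half of its Fourier weight on degrees zero and one (Gotsman and Linial 1994). Monotonicity of a function is not enough for such a conclusion. For the tribes function of $n$ fair bits (Ben-Or and Linial 1985), the joint information is of constant order, while the individual informations sum to $O(\log^2 n/n)$.

## 3 Problem Formulation

### 3.1 Stochastic Bandit Model

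Each action $a\in\mathcal K=\{1,\dots,K\}$ has an unknown reward distribution $p_a^*$ with mean $\theta_a$. The distributions $p_1^*,\dots,p_K^*$ are independent under the prior. Given them, the rewards $Y_{t,a}\sim p_a^*$ are independent over actions and times. Let $A^*=\arg\max_a\theta_a$, with ties broken by a fixed priority or uniformly at random. A policy that plays $A_1,\dots,A_T$ has Bayesian regret

$$\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T(\theta_{A^*}-\theta_{A_t}).$$

**Definition 1.** A pair $(\theta,Y)$ of real random variables is *monotone* if $\mathbb P(Y>y\mid\theta)$ is nondecreasing in $\theta$ for every $y$, and $\mathbb P(\theta>x\mid Y)$ is nondecreasing in $Y$ for every $x$.

The rewards have a *monotone likelihood ratio* (MLR) if each $p_a^*$ has a density $p_a(\cdot\mid\theta_a)$ satisfying

$$p_a(y\mid\theta)\,p_a(y'\mid\theta')\ge p_a(y'\mid\theta)\,p_a(y\mid\theta')\qquad(y<y',\ \theta<\theta').$$

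Examples are Bernoulli rewards and Gaussian rewards of known variance. MLR makes $(\theta_a,Y_{t,a})$ monotone under every distribution of $\theta_a$ (Lehmann 1966), and so under every posterior.

### 3.2 Graph Feedback Model

Playing $i$ at time $t$ reveals the rewards of a set of actions that contains $i$. Given $i$, this set is independent of the reward distributions, the rewards and the past. Let $\boldsymbol G_t(i,j)$ be the known probability that it contains $j$. For a deterministic graph, $\boldsymbol G_t$ is the adjacency matrix with unit diagonal. For Erdős–Rényi feedback with parameter $r$, all off-diagonal entries equal $r$.

### 3.3 Randomized Policies

A policy draws $A_t$ from a distribution $\boldsymbol\pi_t$ determined by the history. We write $\mathbb E_t$ and $I_t$ for expectation and mutual information under the posterior, which keeps the actions independent. Logarithms are natural.

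Let $\boldsymbol\Delta_t(i)=\mathbb E_t[\theta_{A^*}-\theta_i]$ and $\boldsymbol h_t(i)=I_t(A^*;Y_{t,i})$. Let $\boldsymbol g_t(i)$ be the mutual information between $A^*$ and everything observed on playing $i$. Proposition 1 of Liu, Buccapatnam, and Shroff (2018) states that $\boldsymbol g_t\ge\boldsymbol G_t\boldsymbol h_t$.

## 4 Algorithms

The information ratio and its minimum over all distributions on $\mathcal K$ are

$$\Psi_t(\boldsymbol\pi)=\frac{(\boldsymbol\pi^\top\boldsymbol\Delta_t)^2}{\boldsymbol\pi^\top\boldsymbol g_t},\qquad \Psi_t^*=\min_{\boldsymbol\pi}\Psi_t(\boldsymbol\pi),$$

with $0/0=0$. We compare two existing policies.

**IDS** plays a minimizer of $\Psi_t$.

**IDS-N** plays a minimizer of $(\boldsymbol\pi^\top\boldsymbol\Delta_t)^2/(\boldsymbol\pi^\top\boldsymbol G_t\boldsymbol h_t)$.

## 5 Information Gain and Regret Analysis

We use the following known bound, in which $H(A^*)$ is the prior entropy. The proofs of our results are in Appendix A.

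**Lemma 1** (Russo and Van Roy 2014). *Every policy satisfies* $\mathbb E[R(T)]\le\sqrt{H(A^*)\sum_{t\le T}\mathbb E[\Psi_t(\boldsymbol\pi_t)]}$.

### 5.1 Monotone Rewards

Our main result is a statement about the maximum of independent random variables. Throughout, $C=5500$.

**Theorem 1.** *Let $(\theta_1,Y_1),\dots,(\theta_K,Y_K)$ be independent monotone pairs, and let $A^*=\arg\max_j\theta_j$. For every $S\subseteq\mathcal K$,*

$$\sum_{j\in S}I(A^*;Y_j)\ \le\ I\big(A^*;(Y_j)_{j\in S}\big)\ \le\ C\sum_{j\in S}I(A^*;Y_j).$$

The left inequality is the known one. The constant is not optimized, but it must exceed $1.79$. Indeed, two uniform means observed without noise give joint information $\log2$ and individual informations $\log2-\frac12$.

The proof starts from the observation that the signals are independent given $A^*$ and $M=\max_j\theta_j$. Information about the pair $(A^*,M)$ is therefore exactly additive. The difficulty is that a signal can say far more about $M$ than about $A^*$. We show that the individual informations pay for the excess of the losing actions, apart from one exceptional action at each value of $M$ (Lemma 5). One exception per value is harmless (Lemma 6). The winner's own signal is treated separately (Lemma 7).

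**Theorem 2.** *For MLR rewards and any deterministic or random graph feedback, at every time $t$,*

$$\boldsymbol G_t\boldsymbol h_t\le\boldsymbol g_t\le C\,\boldsymbol G_t\boldsymbol h_t\qquad\text{and}\qquad\Psi_t(\boldsymbol\pi_t^{\text{IDS-N}})\le C\,\Psi_t^*.$$

*In particular, if $\Psi_t^*\le\Gamma_t$ after every history, then the Bayesian regret of IDS-N is at most $\sqrt{C\,H(A^*)\sum_{t\le T}\Gamma_t}$.*

Thus every regret bound for IDS that comes from a uniform bound on $\Psi_t^*$ also holds for IDS-N, up to a constant. This includes bounds that exploit a particular prior or graph. The theorem compares the two policies at a common posterior, and does not assert that their actual regrets are comparable.

### 5.2 Erdős–Rényi Random Graph

Fix a posterior, and let $\Psi_t^*(r)$ be the minimal ratio under parameter $r$. Here $r=0$ is bandit feedback and $r=1$ is full information.

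**Corollary 1.** *For MLR rewards and $0<r\le1$,*

$$\frac1{2C}\min\Big\{\Psi_t^*(0),\frac{\Psi_t^*(1)}r\Big\}\le\Psi_t^*(r)\le C\min\Big\{\Psi_t^*(0),\frac{\Psi_t^*(1)}r\Big\}.$$

Liu, Buccapatnam, and Shroff (2018) prove the worst-case bound $K/(2(Kr+1-r))$, which has order $\min\{K,1/r\}$. Corollary 1 shows that this form of interpolation holds in both directions and for each posterior.

### 5.3 General Rewards

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. For every $T$, there are four independent actions with rewards in $[0,1]$, on a fixed graph with one undirected edge, such that:*

1. *under any policy, $\Psi_t^*\le c_1/T$ almost surely for all $t$, so IDS has Bayesian regret at most $\sqrt{c_1\log4}$;*
2. *IDS-N has Bayesian regret at least $c_2\sqrt T$.*

The construction uses Efron's nontransitive dice (Gardner 1970) to make the comparison of two independent means depend on a parity. The additive gain cannot detect this dependence.

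## 6 Computation

For Beta-Bernoulli bandits, $\boldsymbol h_t$ and the IDS-N distribution take $O(K^2n)$ operations when integrals are evaluated on $n$ grid points (Liu, Buccapatnam, and Shroff 2018). By Theorem 2, these statistics determine $\boldsymbol g_t$ and $\Psi_t^*$ up to a constant factor, without enumerating joint outcomes.

They also suffice for choosing a batch of observations. The joint information is supermodular in the batch, so the usual greedy guarantee for submodular functions does not apply.

**Corollary 2.** *In the setting of Theorem 1, the $k$ signals with the largest values of $I(A^*;Y_j)$ carry at least $1/C$ of the information in the best set of $k$ signals.*

## 7 Conclusion

For independent actions with MLR rewards, information about the best action is additive up to a universal constant. This justifies the approximation used by IDS-N at every posterior. For general rewards, the approximation can cost a factor of $\sqrt T$ in regret.

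Two questions remain. The best constant in Theorem 1 lies between $1.79$ and $5500$, and we expect it to be near the lower end. It would also be interesting to know whether the theorem extends to the set of the $k$ best actions, with a constant independent of $k$.

## References

Ben-Or, M., and Linial, N. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*.

Caron, S.; Kveton, B.; Lelarge, M.; and Bhagat, S. 2012. Leveraging side observations in stochastic bandits. In *UAI*.

Gardner, M. 1970. The paradox of the nontransitive dice and the elusive principle of indifference. *Scientific American* 223(6).

Gotsman, C., and Linial, N. 1994. Spectral properties of threshold functions. *Combinatorica* 14.

Hao, B.; Lattimore, T.; and Qin, C. 2022. Contextual information-directed sampling. In *ICML*.

Hvarfner, C.; Hutter, F.; and Nardi, L. 2022. Joint entropy search for maximally-informed Bayesian optimization. In *NeurIPS*.

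Lehmann, E. L. 1966. Some concepts of dependence. *Annals of Mathematical Statistics* 37.

Liu, F.; Buccapatnam, S.; and Shroff, N. 2018. Information directed sampling for stochastic bandits with graph feedback. In *AAAI*.

Liu, F.; Zheng, Z.; and Shroff, N. 2018. Analysis of Thompson sampling for graphical bandits without the graphs. In *UAI*.

Mannor, S., and Shamir, O. 2011. From bandits to experts: On the value of side-observations. In *NIPS*.

Russo, D., and Van Roy, B. 2014. Learning to optimize via information-directed sampling. arXiv:1403.5556.

Shah, A., and Ghahramani, Z. 2015. Parallel predictive entropy search for batch global optimization of expensive objective functions. In *NIPS*.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22(11).

Shperberg, S. S., and Shimony, S. E. 2017. Some properties of batch value of information in the selection problem. *JAIR* 58.

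Tossou, A.; Dimitrakakis, C.; and Dubhashi, D. 2017. Thompson sampling for stochastic bandits with graph feedback. In *AAAI*.

## Appendix A: Proofs

We record two standard facts, set up notation and prove six lemmas. The proofs of the stated results follow.

Let $\phi(t)=(1+t)\log(1+t)-t$ for $t\ge-1$. For a random variable $f\ge0$, define

$$\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef=\mathbb Ef\cdot\mathbb E\,\phi(f/\mathbb Ef-1).$$

**Fact 1.** *The functional $\operatorname{Ent}$ is homogeneous and convex, hence subadditive over sums and integrals. It satisfies $\operatorname{Ent}(f)\le\operatorname{Var}(f)/\mathbb Ef$, and for discrete $A$,*

$$\operatorname{Ent}(f)=\operatorname{Ent}(\mathbb E[f\mid V])+\mathbb E\operatorname{Ent}(f\mid V),\qquad I(A;V)=\sum_a\operatorname{Ent}(\mathbb P(A=a\mid V)).$$

**Fact 2.** *The function $\phi(t)/t^2=\int_0^1\frac{1-s}{1+st}\,ds$ is decreasing. It equals $1$ at $t=-1$ and $1/2$ at $t=0$, and it exceeds $1/3$ at $t=1$. Also, $t\log(1+t)\le2\phi(t)$ for $t\ge0$.*

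### A.1 Reductions and Notation

Write $A=A^*$. In Theorem 1 we may take $S=\mathcal K$, by making the other signals constant. We may also assume the following.

*Each $Y_j$ takes finitely many values, all with positive probability.* Quantizing into intervals preserves Definition 1 and does not increase $I(A;Y_j)$. The joint information is the limit along finer and finer quantizations.

*Each $\theta_j$ has a bounded density on $[0,1]$.* Let $\bar F$ be the average of the distribution functions of the $\theta_j$. Let $U_j$ be independent tie-breakers, uniform on $[0,1]$, or on disjoint subintervals for a fixed priority. Replace $\theta_j$ by $(1-U_j)\bar F(\theta_j-)+U_j\bar F(\theta_j)$. This variable has a bounded density, because the same transform maps the law $\bar F\otimes\mathrm{Unif}[0,1]$ to the uniform law. It is stochastically increasing in $\theta_j$, and $\theta_j$ is almost surely a nondecreasing function of it. So $A$ and Definition 1 are preserved.

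*Each $\alpha_a=\mathbb P(A=a)$ is positive, and $K\ge2$.* An action with $\alpha_a=0$ can be deleted without changing either side, and the case $K=1$ is trivial.

We use the following notation.

- $F_j$ is the distribution function of $\theta_j$, and $S_j=1-F_j$. Their conditional versions given $Y_j$ are $\hat F_j$ and $\hat S_j$.
- The points $q_j<m_j$ satisfy $F_j(q_j)=1/4$ and $F_j(m_j)=1/2$. Actions are labeled so that $m_1\ge\dots\ge m_K$.
- $Z_a=\max_{j\ne a}\theta_j$ has distribution function $W_a=\prod_{j\ne a}F_j$.
- $\nu_a(x)=\mathbb P(A=a,M\le x)$, so $d\nu_a=W_a\,dF_a$. Integrals against $\nu_a$ run over $\mathcal X=\{x:\prod_jF_j(x)>0\}$, which contains $M$ almost surely.
- $V_a=(Y_j)_{j\ne a}$, $f_a=\mathbb P(A=a\mid Y_1,\dots,Y_K)$ and $f_{aj}=\mathbb P(A=a\mid Y_j)$.
- $e_{aj}=\operatorname{Ent}(f_{aj})$, $e_a=\sum_je_{aj}$ and $h=\sum_ae_a=\sum_jI(A;Y_j)$.
- $D_j(x)=\operatorname{Ent}(\hat F_j(x))/F_j(x)$ is the KL divergence of the law of $Y_j$ given $\theta_j\le x$ from its unconditional law.

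Since $Z_a\le x<\theta_a$ implies $A=a$,

$$S_a(x)W_a(x)\le\alpha_a.\tag{1}$$

For $0<F_j(x)<1$, define

$$\kappa_{aj}(x)=\big|\mathbb P(A=a\mid\theta_j>x)-\alpha_a\big|.$$

We say that $j$ is *flat at $x$* if $0<F_j(x)<1$ and $\kappa_{jj}(x)<\alpha_j/24$.

### A.2 Lemmas

The first lemma is a version of the classical majorization inequality.

**Lemma 2.** *Let $f,f'\ge0$ be monotone functions of $Y_j$ with positive means, and let $0<\lambda\le1$. Suppose that for every nondecreasing $w=w(Y_j)$,*

$$\lambda\,|\operatorname{Cov}(f,w)|/\mathbb Ef\le|\operatorname{Cov}(f',w)|/\mathbb Ef'.$$

*Then $\lambda^2\operatorname{Ent}(f)/\mathbb Ef\le3\operatorname{Ent}(f')/\mathbb Ef'$.*

*Proof.* Put $t=f/\mathbb Ef-1$ and $\eta=f'/\mathbb Ef'-1$. Let $\xi=\pm\lambda t$, with the sign that makes $\xi$ and $\eta$ monotone in the same direction. After reversing the alphabet if necessary, both are nondecreasing, and the hypothesis reads $\mathbb E[\xi w]\le\mathbb E[\eta w]$.

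Taking $w$ to be minus the indicator of the least letter gives $\min\xi\ge\min\eta\ge-1$. By continuity in $\lambda$, we may assume $\xi>-1$. Convexity and the choice $w=\phi'(\xi)$ give

$$\mathbb E\phi(\eta)\ge\mathbb E\phi(\xi)+\mathbb E[\phi'(\xi)(\eta-\xi)]\ge\mathbb E\phi(\xi).$$

If $\xi\le1$, Fact 2 gives $3\phi(\xi)\ge\lambda^2t^2\ge\lambda^2\phi(t)$. Otherwise $t\ge\xi>1$, and Fact 2 gives $\phi(\xi)\ge\lambda^2\phi(t)$. ∎

**Lemma 3.** *The function $f_{jj}$ is nondecreasing, and $f_{aj}$ is nonincreasing for $a\ne j$. If $0<F_j(x)<1$, then for every $a$ and every nondecreasing $w=w(Y_j)$,*

$$F_j(x)\,|\operatorname{Cov}(f_{aj},w)|\ge\kappa_{aj}(x)\operatorname{Cov}(\hat S_j(x),w).\tag{2}$$

*Consequently,*

$$D_j(x)\le3\alpha_ae_{aj}/k^2\qquad\text{whenever }0<k\le\min\{\kappa_{aj}(x),\alpha_a\}.\tag{3}$$

*Proof.* Let $\mu_{jj}$ be the law of $Z_j$, and let $\mu_{aj}(dz)=\mathbb P(Z_j\in dz,\theta_a=Z_j)$ for $a\ne j$. Then $f_{jj}=\int\hat S_j\,d\mu_{jj}$ and $f_{aj}=\int\hat F_j\,d\mu_{aj}$, which gives the monotonicity. Conditioning on the other actions also gives, for every $a$,

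$$S_j(x)\kappa_{aj}(x)=\big|\operatorname{Cov}(1_{A=a},1_{\theta_j>x})\big|=\int F_j(z\wedge x)S_j(z\vee x)\,\mu_{aj}(dz).\tag{4}$$

Center $w$ and put $c(z)=\operatorname{Cov}(\hat S_j(z),w)\ge0$. By Definition 1, $\mathbb E[w\mid\theta_j]$ is nondecreasing. Hence $c(z)/S_j(z)=\mathbb E[w\mid\theta_j>z]$ is nondecreasing, and $c(z)/F_j(z)=-\mathbb E[w\mid\theta_j\le z]$ is nonincreasing. Therefore

$$c(z)\ge c(x)\,\frac{F_j(z\wedge x)S_j(z\vee x)}{F_j(x)S_j(x)}.$$

Integrating against $\mu_{aj}$ proves (2). For (3), apply Lemma 2 with $f=\hat F_j(x)$, $f'=f_{aj}$ and $\lambda=k/\alpha_a$. ∎

To use (3), we need lower bounds on $\kappa_{aj}$. Splitting the integral in (4) at $x$ gives

$$\kappa_{aj}(x)\ge\nu_a(x)+F_j(x)\,\mathbb P(x<\theta_a=Z_j<\theta_j)\qquad(a\ne j),\tag{5}$$

$$\kappa_{jj}(x)\ge\mathbb P(A\ne j,M\le x)+F_j(x)\,(\alpha_j-W_j(x))_+.\tag{6}$$

Computing the covariance in (4) directly gives

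$$S_j(x)\kappa_{jj}(x)=F_j(x)\alpha_j-\nu_j(x).\tag{7}$$

Finally, suppose that $j\ne a$, $F_j(m_a)\le1/2$, and $x\le q_a$ lies in $\mathcal X$. In (5), keep only the event that $\theta_j>m_a\ge\theta_a>q_a$ and all other means are at most $q_a$. This yields

$$\kappa_{aj}(x)\ge\frac{W_a(q_a)}8\cdot\frac{F_j(x)}{F_j(q_a)}\ge\frac{W_a(x)}8.\tag{8}$$

**Lemma 4.** *For every $j$,*

$$\sum_{a\ne j}\int 1\{j\text{ is not flat at }x\}\,D_j(x)\,d\nu_a(x)\le75e_{jj}.$$

*Proof.* Write $f=f_{jj}=\int\hat S_j\,dW_j$. We first split $\hat S_j(x)=u_x+v_x$ so that $u_x$ is nondecreasing in $Y_j$, $v_x\ge0$, and $\int u_x\,dW_j=\min\{f,2\alpha_j\}$.

If $f\le2\alpha_j$ everywhere, take $v_x=0$. Otherwise there are consecutive letters $y^-<y^+$ with $f(y^-)\le2\alpha_j<f(y^+)$. Choose $s$ with $(1-s)f(y^-)+sf(y^+)=2\alpha_j$. Set $u_x=\hat S_j(x)$ for $Y_j\le y^-$. For $Y_j\ge y^+$, let $u_x$ be the same convex combination of the values of $\hat S_j(x)$ at $y^-$ and $y^+$.

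Let $x\in\mathcal X$ be a point where $j$ is not flat. If $F_j(x)=1$, then $D_j(x)=0$. Otherwise Fact 1, inequality (2), and the bound $\hat S_j-S_j\le F_j$ give

$$F_j(x)D_j(x)\le\frac{\operatorname{Cov}(\hat S_j(x),u_x+v_x)}{F_j(x)}\le\frac{24}{\alpha_j}\operatorname{Cov}(f,u_x)+\mathbb Ev_x.$$

The right side is nonnegative for every $x$, and $\sum_{a\ne j}d\nu_a=F_j\,dW_j$. Integrating against $dW_j$ therefore bounds the sum in the lemma by

$$\alpha_j\,\mathbb E\big[24\,t\min\{t,1\}+(t-1)_+\big],\qquad t=f/\alpha_j-1.$$

By Fact 2 and the convexity of $\phi$, we have $(t-1)_+\le t\min\{t,1\}\le3\phi(t)$. The result follows. ∎

**Lemma 5.** *Let $N_a(x)=\sum_{j\ne a}D_j(x)-\max_{j\ne a}D_j(x)$. Then $\sum_a\int N_a\,d\nu_a\le431h$.*

*Proof.* For given $a$ and $x$, let $J$ be the set of actions other than $a$ that are flat at $x$. Actions outside $J$ contribute at most $75h$ by Lemma 4. It remains to integrate $N_a'=\sum_{j\in J}D_j-\max_{j\in J}D_j$, taken to be zero if $J$ is empty.

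*Case 1: some $i\in J$ has $x\ge q_i$.* By (7), $\nu_i(x)\ge(\frac14-\frac1{24})\alpha_i\ge\alpha_i/5$. By (5) and (3), $D_j(x)\le75e_{ij}/\alpha_i$ for all $j\ne i$. Hence $N_a'\le75e_i/\alpha_i$. By (6), the set where $i$ is flat has mass at most $\alpha_i/24$ under $\sum_{a\ne i}\nu_a$. Summing over $i$, this case contributes at most $4h$.

*Case 2: $x<q_i$ for all $i\in J$.* Appending a number to a list increases the sum minus the maximum by the smaller of that number and the previous maximum. Hence

$$N_a'(x)\le\sum_{i\ne a}1\{x<q_i\}\min\Big\{D_i(x),\sum_{j<i,\,j\ne a}D_j(x)\Big\}.$$

We may assume $K\ge3$, since otherwise the right side vanishes. Fix $i$ with $q_i\in\mathcal X$; other $i$ contribute nothing. Put $b=W_i(q_i)$, and $\rho_j(x)=F_j(x)/F_j(q_i)$ for $j\ne i$. By (1), $b\le4\alpha_i/3$. For $j<i$, our labeling gives $F_j(m_i)\le1/2$. So (8) and (3) yield, for $x<q_i$,

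$$\sum_{j<i,\,j\ne a}D_j(x)\le\frac{192\,\alpha_ie_i}{\big(b\min_{j\ne i,a}\rho_j(x)\big)^2}.\tag{9}$$

First consider points with $W_i(x)\ge\alpha_i/2$. Since $b\rho_j(x)\ge W_i(x)$, the right side of (9) is at most $768e_i/\alpha_i$. As $\mathbb P(M<q_i)=b/4\le\alpha_i/3$, these points contribute at most $256e_i$.

At points with $W_i(x)<\alpha_i/2$, inequalities (6) and (3) give $D_i(x)\le12e_i/(\alpha_iF_i(x)^2)$. Bound the minimum by the geometric mean of this estimate and (9). Since $d\nu_a=F_i\,b\prod_{j\ne i,a}\rho_j\,d\rho_a$, these points contribute at most

$$48e_i\sum_{a\ne i}\int_{x<q_i}\frac{\prod_{j\ne i,a}\rho_j}{\min_{j\ne i,a}\rho_j}\,d\rho_a.\tag{10}$$

We claim that the sum in (10) is at most $2$. At a given $x$, let $\rho_s$ be the smallest of the $\rho_j$. The terms $a\ne s$ add up to the derivative of $\prod_{j\ne i,s}\rho_j$. Almost everywhere, this equals the derivative of $\max_{k\ne i}\prod_{j\ne i,k}\rho_j$. The term $a=s$ is at most $\rho_s'$, which almost everywhere equals the derivative of $\min_{j\ne i}\rho_j$. This maximum and this minimum are nondecreasing Lipschitz functions with values in $[0,1]$, which proves the claim.

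The total is at most $(75+4+256+96)h=431h$. ∎

**Lemma 6.** *For every $a$, $\ \operatorname{Ent}(\mathbb E[f_a\mid V_a])\le2\int N_a\,d\nu_a+6e_a$.*

*Proof.* Let $\mu=\nu_a/\alpha_a$, $L_{x,j}=\hat F_j(x)/F_j(x)$ and $L_x=\prod_{j\ne a}L_{x,j}$. Then

$$L:=\mathbb E[f_a\mid V_a]/\alpha_a=\int L_x\,d\mu.$$

Let $j(x)$ be the first index that maximizes $D_j(x)$ over $j\ne a$. Define

$$\mu_j=\mu\{x:j(x)=j\},\qquad\xi_j=\int_{j(x)=j}(L_{x,j}-1)\,d\mu,\qquad\tilde L=\int L_{x,j(x)}\,d\mu=1+\sum_{j\ne a}\xi_j.$$

The log-sum inequality gives

$$\mathbb E[L\log(L/\tilde L)]\le\int\mathbb E\big[L_x\log(L_x/L_{x,j(x)})\big]\,d\mu=\int N_a\,d\mu.$$

Next fix $x$, and put $j=j(x)$ and $Q=\prod_{k\ne a,j}L_{x,k}$. The density $Q$ is independent of $Y_j$, so Gibbs' variational inequality gives

$$\mathbb E[Q\log\tilde L\mid Y_j]\le\mathbb E[Q\log Q]+\log\mathbb E[\tilde L\mid Y_j]=N_a(x)+\log(1+\xi_j).$$

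Multiply by $L_{x,j}$, take expectations and integrate over $x$. Since $\mathbb E\xi_j=0$,

$$\mathbb E[L\log\tilde L]\le\int N_a\,d\mu+\sum_{j\ne a}\mathbb E\big[(\mu_j+\xi_j)\log(1+\xi_j)-\mu_j\xi_j\big].$$

The last bracket is nonincreasing in $\mu_j$, and $\mu_j\ge\max\{0,-\xi_j\}$. So it is at most $\xi_j\log(1+\xi_j)$ when $\xi_j\ge0$, and at most $\xi_j^2$ when $\xi_j<0$. In both cases it is at most $2\phi(\xi_j)$, by Fact 2.

Both $\xi_j$ and $f_{aj}/\alpha_a-1-\xi_j=\int_{j(x)\ne j}(L_{x,j}-1)\,d\mu$ are nonincreasing in $Y_j$. Lemma 2 with $f=1+\xi_j$, $f'=f_{aj}$ and $\lambda=1$ thus gives $\mathbb E\phi(\xi_j)\le3e_{aj}/\alpha_a$. Add the two bounds and multiply by $\alpha_a$. ∎

**Lemma 7.** $\ \sum_a\mathbb E\operatorname{Ent}(f_a\mid V_a)\le4608h$.

*Proof.* Fix $a$, and let $x_a$ be the largest $x\in[0,1]$ with $\nu_a(x)\le\alpha_aF_a(x)/2$. Note that $F_a(x_a)<1$. The ratio $\nu_a(x)/F_a(x)$ is the average of $W_a(\theta_a)$ over $\{\theta_a\le x\}$, so it is nondecreasing and at most $W_a(x)$. Hence

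$$\nu_a(x)>\alpha_aF_a(x)/2\quad\text{and}\quad W_a(x)>\alpha_a/2\qquad(x>x_a).\tag{11}$$

For $z\le x_a$ and nondecreasing $w=w(Y_a)$, equations (7) and (2) give

$$\alpha_a\operatorname{Cov}(\hat S_a(z),w)\le2S_a(z)\operatorname{Cov}(f_{aa},w).\tag{12}$$

(This is trivial if $F_a(z)=0$.) By Lemma 2, $\operatorname{Ent}(\hat S_a(z))\le12S_a(z)e_{aa}/\alpha_a$ for these $z$.

Let $f^-,f^+,f^\circ$ be the conditional probabilities, given all signals, of the events

$$\{A=a,\ Z_a\le x_a\},\qquad\{A=a,\ \theta_a>x_a\},\qquad\{Z_a\le x_a<\theta_a\}.$$

Then $f_a+f^\circ=f^-+f^+$ and $0\le f^\circ\le f_a$. All four functions are nondecreasing in $Y_a$. Conditionally on $V_a$, apply Lemma 2 to $f_a$ and $f_a+f^\circ$, with $\lambda\ge1/2$ equal to the ratio of their means. (If the means vanish there is nothing to bound.) With Fact 1, this gives

$$\begin{aligned}\mathbb E\operatorname{Ent}(f_a\mid V_a)&\le6\,\mathbb E\operatorname{Ent}(f^-+f^+\mid V_a)\\&\le6\Big[\mathbb E\operatorname{Ent}(f^-\mid V_a)+\operatorname{Ent}(\varphi)+\mathbb E\operatorname{Ent}(f^+\mid Y_a)\Big],\end{aligned}\tag{13}$$

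where $\varphi=\mathbb E[f^+\mid Y_a]$. We bound the three terms in turn.

*First term.* We have $f^-=\int_{z\le x_a}\hat S_a(z)\,\mathbb P(Z_a\in dz\mid V_a)$. By subadditivity, the term is at most $\int_{z\le x_a}\operatorname{Ent}(\hat S_a(z))\,dW_a\le12e_{aa}$.

*Second term.* We have $\varphi=f_{aa}+W_a(x_a)\hat S_a(x_a)-\mathbb E[f^-\mid Y_a]$. By (12) and (1), $0\le\operatorname{Cov}(\varphi,w)\le3\operatorname{Cov}(f_{aa},w)$. Also $\mathbb E\varphi=\alpha_a-\nu_a(x_a)\ge\alpha_a/2$. Lemma 2 with $\lambda=\mathbb E\varphi/(3\alpha_a)$ gives $\operatorname{Ent}(\varphi)\le54e_{aa}$.

*Third term.* We have $f^+=\int_{x>x_a}\prod_{j\ne a}\hat F_j(x)\,\mathbb P(\theta_a\in dx\mid Y_a)$. By subadditivity and independence, the term is at most

$$\int_{x>x_a}\sum_{j\ne a}D_j\,d\nu_a.$$

Lemma 4 covers the actions that are not flat. We claim that $\kappa_{aj}(x)\ge\alpha_a/16$ whenever $j\ne a$ is flat at $x>x_a$.

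If $F_a(x)\ge1/4$, the claim follows from (5) and (11). Suppose instead that $F_a(x)<1/4$. By (1), $W_a(x)\le4\alpha_a/3$, so (11) gives

$$\nu_a(x)\ge\tfrac38F_a(x)W_a(x)=\tfrac38F_j(x)W_j(x).$$

By (6), $\kappa_{jj}(x)\ge\frac38F_j(x)\alpha_j$. Flatness then forces $F_j(x)<1/9$. By (1) and (11),

$$\frac{F_j(m_a)}{F_j(x)}\le\frac{W_a(m_a)}{W_a(x)}\le4,$$

so $F_j(m_a)<1/2$. Now (8) and (11) prove the claim.

By (3), the flat actions contribute at most $768\sum_{j\ne a}e_{aj}$ to the third term. Summing (13) over $a$ gives

$$6\Big[(12+54+75)\sum_ae_{aa}+768\sum_a\sum_{j\ne a}e_{aj}\Big]\le4608h.\qquad∎$$

### A.3 Proof of Theorem 1

The signals are independent, so the chain rule gives

$$I(A;Y_1,\dots,Y_K)=\sum_jI(A,Y_1,\dots,Y_{j-1};Y_j)\ge h.$$

For the upper bound, Fact 1 and Lemmas 5–7 give

$$\begin{aligned}I(A;Y_1,\dots,Y_K)&=\sum_a\Big[\operatorname{Ent}(\mathbb E[f_a\mid V_a])+\mathbb E\operatorname{Ent}(f_a\mid V_a)\Big]\\&\le(2\cdot431+6+4608)\,h\le Ch.\qquad∎\end{aligned}$$

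### A.4 Proofs of Theorem 2 and the Corollaries

Apply Theorem 1 under the posterior to the set of observed actions, and average over this set. This gives $\boldsymbol G_t\boldsymbol h_t\le\boldsymbol g_t\le C\boldsymbol G_t\boldsymbol h_t$. Therefore

$$\Psi_t(\boldsymbol\pi_t^{\text{IDS-N}})\le\min_{\boldsymbol\pi}\frac{(\boldsymbol\pi^\top\boldsymbol\Delta_t)^2}{\boldsymbol\pi^\top\boldsymbol G_t\boldsymbol h_t}\le C\Psi_t^*,$$

and Lemma 1 completes the proof of Theorem 2.

For Corollary 1, let $\boldsymbol g^{(r)}$ be the gain under parameter $r$. Then $\boldsymbol g^{(0)}=\boldsymbol h_t$ and $\boldsymbol G_t\boldsymbol h_t=(1-r)\boldsymbol h_t+r(\boldsymbol1^\top\boldsymbol h_t)\boldsymbol1$. Theorem 2 gives, coordinatewise,

$$\max\{\boldsymbol g^{(0)},\,r\boldsymbol g^{(1)}/C\}\le\boldsymbol g^{(r)}\le C(\boldsymbol g^{(0)}+r\boldsymbol g^{(1)}).$$

Substituting into the information ratio gives both bounds.

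For Corollary 2, the chosen set maximizes $\sum_{j\in S}I(A^*;Y_j)$ over sets of size $k$. Apply the lower bound of Theorem 1 to this set and the upper bound to the best set. ∎

### A.5 Proof of Theorem 3

**The instance.** Put $\delta=1/(8\sqrt T)$ and $\epsilon=\delta/1000$. The only edge joins actions 1 and 2. Each $i\in\{1,2\}$ has a hidden fair bit $B_i$ that selects one of Efron's dice:

| | $B_i=0$ | $B_i=1$ |
|---|---|---|
| Action 1 | 0, 0, 4, 4, 4, 4 | 2, 2, 2, 2, 6, 6 |
| Action 2 | 3, 3, 3, 3, 3, 3 | 1, 1, 1, 5, 5, 5 |

The first die beats the second with probability $2/3$ if $B_1=B_2$, and with probability $1/3$ otherwise. With probability $1/2$, let $X_i$ be one plus a roll of the selected die. Otherwise let $X_i=-10$. These draws are made once, independently for the two actions, and $\mathbb EX_i=-3$.

The rewards encode $X_i$ by two-share secret sharing, as in Shamir (1979). Let $Q_i$ be a hidden uniform variable on $[0,1)$. In each round, action $i$ draws a fresh uniform $U$ and forms the message

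$$\omega=\big(B_i,\ U,\ (Q_i+UX_i/100)\bmod1\big).$$

Fix a Borel injection $\iota$ from messages to $[0,1]$. The reward is $\frac14+\frac12\beta+\epsilon\iota(\omega)$, where $\beta$ is a Bernoulli variable with parameter $\frac12+2\epsilon(X_i-\iota(\omega))$. The reward lies in $[0,1]$, determines $(\beta,\omega)$, and has mean $\theta_i=\frac12+\epsilon X_i$. One message reveals $B_i$ and nothing further about $X_i$. Two messages determine $X_i$ almost surely.

Action 3 has a hidden fair sign $\sigma$ and pays $\frac12\pm\epsilon$ with probabilities $(1\pm\sigma\delta)/2$, so $\theta_3=\frac12+\sigma\delta\epsilon$. Action 4 always pays $\frac12$.

If $\max\{X_1,X_2\}>0$, then $A^*$ is the better of actions 1 and 2. Otherwise $A^*$ is 3 or 4 according to $\sigma$. Let $p$ denote the current posterior probability that $\sigma=1$.

**Part 1.** Any two means differ by at most $17\epsilon$. We distinguish cases by the number of times the pair $\{1,2\}$ has been observed.

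- *Never.* Playing 1 reveals $B_1$ and $B_2$. The probability that $A^*=1$ is $5/12$ if they agree and $1/3$ otherwise. So $\boldsymbol g_t(1)$ exceeds an absolute constant, and $\Psi_t^*=O(\epsilon^2)$.
- *Once.* Playing 1 reveals whether $A^*\in\{3,4\}$. This event has probability $1/4$ given the first messages, and each of the two observed bits $\beta$ has likelihood in $[0.49,0.51]$. Its posterior probability therefore lies in $[0.2,0.3]$. Again $\Psi_t^*=O(\epsilon^2)$.
- *At least twice.* Now $X_1$ and $X_2$ are known. Either $A^*$ is known and $\Psi_t^*=0$, or $A^*\in\{3,4\}$. In the latter case, play 3 with probability $p$ and 4 otherwise. The expected regret is $2p(1-p)\delta\epsilon$. By Pinsker's inequality, the gain is at least $2p^2(1-p)^2\delta^2$. Hence $\Psi_t^*\le2\epsilon^2$.

Since $\epsilon^2=O(1/T)$, part 1 follows from Lemma 1.

**Part 2.** Suppose that only actions 3 and 4 have been played and that $p\in[\frac14,\frac34]$. Given either bit $B_i$ alone, each die wins with probability $1/2$. So a single message is independent of $A^*$. The parameter of $\beta$ is within $22\epsilon$ of $\frac12$, and bounding KL divergence by $\chi^2$ divergence gives

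$$\boldsymbol h_t(i)=I_t(A^*;\beta\mid\omega)\le4(22\epsilon)^2=1936\epsilon^2\qquad(i=1,2).$$

The event $A^*=3$ has probability $p/4$, so Pinsker's inequality gives

$$\boldsymbol h_t(3)\ge\frac p2(1-p)^2\delta^2\ge\frac{\delta^2}{128}>\boldsymbol h_t(1)+\boldsymbol h_t(2).$$

Action 3 also has a larger posterior mean than actions 1 and 2. Moving probability from either of them to action 3 therefore strictly lowers the objective of IDS-N. So IDS-N again plays only 3 or 4, at an expected regret of at least $\frac34\epsilon-\delta\epsilon\ge\epsilon/2$.

The process $p$ is a martingale that starts at $1/2$, and by Bayes' rule its increments are at most $\delta$ in absolute value. By Doob's maximal inequality, it leaves $[\frac14,\frac34]$ within $T$ rounds with probability at most $16T\delta^2=1/4$. Hence the Bayesian regret of IDS-N is at least

$$\frac34\cdot T\cdot\frac\epsilon2=\frac{3\sqrt T}{64000}.\qquad∎$$
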